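# A short proof of strong convergence for variational inequalities over split monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eslamian introduced an inertial algorithm with adaptive step sizes for a strongly monotone, Lipschitz variational inequality over the solution set of a consistent multiple-set split monotone inclusion problem in real Hilbert spaces. We give a short, self-contained proof of its strong convergence under the original hypotheses. The proof shows that every sufficiently late step either ends near the solution or reduces the distance to it by a fixed multiple of the step size. It requires neither a preliminary bound on the iterates nor an auxiliary lemma on real sequences.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 90C25.

*Keywords.* Split monotone inclusion, variational inequality, hybrid steepest descent, inertial algorithm.

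## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. Many optimality conditions can be written as a monotone inclusion $0\in(A+B)x$, with $A$ monotone and Lipschitz and $B$ maximal monotone. One way to select a point from a closed convex set $C$ of solutions is to solve a variational inequality for an operator $F:\mathcal H\to\mathcal H$, that is, to find a point of
$$VI(C,F)=\{x\in C:\ \langle Fx,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$

Tseng [18] solved the inclusion by correcting the forward-backward step with a second evaluation of $A$. Gibali and Thong [8] gave strongly convergent versions with adaptive step sizes. Inertial extrapolation, which is often added to such methods, goes back to Polyak [14].

In a split problem, a linear image of the unknown must satisfy a further condition. Censor and Elfving [5] introduced split feasibility problems, and Moudafi [13] introduced split monotone inclusions. For the former, López et al. [10] found step sizes that do not involve the norm of the linear operator.

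Eslamian [7] combined these techniques with Yamada's hybrid steepest descent method [20] to solve the problem
$$\text{find }x^*\in VI(\Omega,F),\qquad \Omega=\bigcap_{i=1}^m\Big((A_i+B_i)^{-1}(0)\cap T_i^{-1}\big(G_i^{-1}(0)\big)\Big).\tag{1}$$
Here $F$ is Lipschitz and strongly monotone, each $A_i$ is Lipschitz and monotone, $B_i$ and $G_i$ are maximal monotone, $T_i$ is bounded and linear, and $\Omega\ne\emptyset$. The convergence proof in [7] first bounds the iterates, then derives two recursive inequalities, and finally applies a lemma of He and Yang [9]. It also uses the demiclosedness principle, the resolvent identity and the analysis in [8].

The closest general results are the convergence theorems for sequences of quasi-nonexpansive mappings of Saejung and Wongchan [15], Aoyama and Kohsaka [1] and Cegielski [4]. The usual route to such theorems also consists of a bound on the whole sequence followed by one or more lemmas on real sequences [9, 11, 16, 19]. The recent analysis of Halpern's iteration in $\mathbb R^n$ in [2] uses a further lemma of this kind.

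We prove the main theorem of [7] in full without either stage. Let $d_n=\|x_n-x^*\|$ be the error and let $\beta_n$ be the steepest descent step size. We show that for every $r>0$ there is $c>0$ such that
$$d_{n+1}\le\max\{r,\ d_n-c\beta_n\}\quad\text{for all large }n.\tag{2}$$
Since $\sum\beta_n=\infty$, convergence follows immediately. At the indices where the inequality in (2) fails, the inertial error can be absorbed into $d_{n+1}$. A single estimate, (15) below, then gives boundedness along those indices, the vanishing of the residuals, and a contradiction.

The idea of examining only the indices at which the error fails to decrease is Maingé's [11], and alternatives like (2) are classical for subgradient methods; see [17]. The two lemmas of Section 2 are standard, and the one-step estimates in Section 3 come from [8, 10, 18]. We prove all of these, so that no work is hidden in citations. The contribution of this note is the argument in Step 2 of the proof of Theorem 3.1.

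## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. A set-valued operator $M$ is *monotone* if $\langle g-g',q-q'\rangle\ge0$ whenever $g\in Mq$ and $g'\in Mq'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. A mapping $F$ is *$\delta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y$.

Besides Banach's contraction principle and the basic properties of weak convergence, the proof of the main theorem uses only the following two facts.

- If $B$ is maximal monotone and $t>0$, then the resolvent $J_t^B=(I+tB)^{-1}$ is everywhere defined, single-valued and nonexpansive (Minty [12]).
- The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. A point $p\in C$ equals $P_Cx$ if and only if $\langle x-p,y-p\rangle\le0$ for all $y\in C$.

The next two lemmas are classical; compare [3, 12] and [20], respectively.

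**Lemma 2.1.** *Let $M=A+B$, where $B:\mathcal H\to2^{\mathcal H}$ is maximal monotone and $A:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz (possibly $A=0$). Then $M^{-1}(0)$ is closed and convex. Moreover, if $g_n\in Mu_n$, $u_n\rightharpoonup x$ and $g_n\to0$, then $0\in Mx$.*

*Proof.* We claim that $0\in Mx$ if and only if
$$\langle g,q-x\rangle\ge0\quad\text{whenever }g\in Mq.\tag{3}$$
Necessity follows from monotonicity. Conversely, choose $t>0$ with $tL<1$, and let $q$ be the fixed point of the contraction $q\mapsto J_t^B(x-tAq)$. Then $(x-q)/t\in Mq$, so (3) forces $q=x$, and hence $0\in Mx$.

Condition (3) defines a closed convex set of points $x$. For the last assertion, let $n\to\infty$ in $\langle g-g_n,q-u_n\rangle\ge0$ to obtain (3). $\square$

**Lemma 2.2.** *Let $F:\mathcal H\to\mathcal H$ be $l$-Lipschitz and $\delta$-strongly monotone, with $l,\delta>0$. If $0<\beta<\bar\beta:=\min\{\delta/l^2,1/\delta\}$, then*
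$$\|(I-\beta F)x-(I-\beta F)y\|^2\le(1-\delta\beta)\|x-y\|^2\quad\text{for all }x,y\in\mathcal H.\tag{4}$$
*Moreover, $VI(C,F)$ is a singleton for every nonempty closed convex set $C$.*

*Proof.* Expanding the left side of (4) bounds it by $(1-2\delta\beta+l^2\beta^2)\|x-y\|^2$, which gives (4). Thus $P_C(I-\beta F)$ is a contraction. By the characterization of $P_C$, its fixed point set is $VI(C,F)$. $\square$

## 3. The algorithm and its convergence

The following is Theorem 3.1 of [7].

**Theorem 3.1.** *Let $\mathcal H$ and $\mathcal K$ be real Hilbert spaces. For $i=1,\dots,m$, let $T_i:\mathcal H\to\mathcal K$ be nonzero, bounded and linear, let $B_i:\mathcal H\to2^{\mathcal H}$ and $G_i:\mathcal K\to2^{\mathcal K}$ be maximal monotone, and let $A_i:\mathcal H\to\mathcal H$ be monotone and $L_i$-Lipschitz. Assume that the set $\Omega$ in (1) is nonempty, and that $F:\mathcal H\to\mathcal H$ is $l$-Lipschitz and $\delta$-strongly monotone, with $l,\delta>0$.*

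*Given $x_0,x_1\in\mathcal H$, $\alpha>0$, $\gamma_i\in(0,1)$ and $\lambda_{1,i}>0$, define for $n\ge1$*
$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
h_{n,i}=(I-J^{G_i}_{s_{n,i}})T_iw_n,\\
z_{n,i}=w_n-\tau_{n,i}T_i^*h_{n,i},\\
u_{n,i}=J^{B_i}_{\lambda_{n,i}}(z_{n,i}-\lambda_{n,i}A_iz_{n,i}),\\
v_{n,i}=u_{n,i}+\lambda_{n,i}(A_iz_{n,i}-A_iu_{n,i}),\\
y_n=\sum_{i=1}^ma_iv_{n,i},\\
x_{n+1}=(I-\beta_nF)y_n.
\end{cases}\tag{5}$$
*Here $0\le\alpha_n\le\alpha$ and $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and the step sizes are*
$$\tau_{n,i}=\begin{cases}\rho_{n,i}\dfrac{\|h_{n,i}\|^2}{\|T_i^*h_{n,i}\|^2},&T_i^*h_{n,i}\ne0,\\[2mm]0,&\text{otherwise,}\end{cases}\tag{6}$$
$$\lambda_{n+1,i}=\begin{cases}\min\Big\{\dfrac{\gamma_i\|z_{n,i}-u_{n,i}\|}{\|A_iz_{n,i}-A_iu_{n,i}\|},\ \lambda_{n,i}\Big\},&A_iz_{n,i}\ne A_iu_{n,i},\\[2mm]\lambda_{n,i},&\text{otherwise.}\end{cases}\tag{7}$$
*Suppose that, for each $i$,*

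- *(i) $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum_n\beta_n=\infty$;*
- *(ii) $a_i>0$ and $a_1+\dots+a_m=1$;*
- *(iii) $s_{n,i}>0$ and $\liminf_ns_{n,i}>0$;*
- *(iv) $0<\rho_{n,i}<2$ and $\inf_n\rho_{n,i}(2-\rho_{n,i})>0$;*
- *(v) $\varepsilon_n>0$ and $\varepsilon_n/\beta_n\to0$.*

*Then $\{x_n\}$ converges in norm to the unique point $x^*$ of $VI(\Omega,F)$.*

*Proof.* The set $\Omega$ is closed and convex by Lemma 2.1, so $x^*$ exists and is unique by Lemma 2.2. Put
$$d_n=\|x_n-x^*\|,\qquad\Delta_n=\|w_n-x^*\|^2-\|y_n-x^*\|^2.$$

**Step 1.** *We show that*

- *(a) $\Delta_n\ge0$ for all large $n$;*
- *(b) if $\Delta_n\to0$ and $y_n\rightharpoonup\hat x$ along a subsequence, then $\hat x\in\Omega$.*

We omit the indices $n,i$ where no confusion can arise. The definition of the resolvent gives
$$\frac hs\in G(Tw-h),\qquad\frac{z-v}{\lambda}\in(A+B)u.\tag{8}$$
Since $0\in G(Tx^*)$ and $0\in(A+B)x^*$, monotonicity yields
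$$\langle T^*h,w-x^*\rangle\ge\|h\|^2,\qquad\langle z-v,u-x^*\rangle\ge0.\tag{9}$$
In particular, $T^*h=0$ only if $h=0$. Put $\sigma=\|h\|^2/\|T^*h\|$ if $h\ne0$, and $\sigma=0$ otherwise. In both cases,
$$\|z-w\|=\rho\sigma,\qquad\tau\|h\|^2=\rho\sigma^2,\qquad\|h\|\le\|T\|\sigma.\tag{10}$$

By (7), $\lambda_{n,i}$ is nonincreasing in $n$ and is at least $\min\{\lambda_{1,i},\gamma_i/L_i\}$. It therefore has a positive limit, so $\kappa_{n,i}:=\gamma_i\lambda_{n,i}/\lambda_{n+1,i}\to\gamma_i<1$. Again by (7),
$$\|v-u\|=\lambda\|Az-Au\|\le\kappa\|z-u\|.\tag{11}$$
Expanding squares and using (9)–(11), we get
$$\begin{aligned}
\|z-x^*\|^2&=\|w-x^*\|^2-2\tau\langle T^*h,w-x^*\rangle+\|z-w\|^2\\
&\le\|w-x^*\|^2-\rho(2-\rho)\sigma^2,\\[1mm]
\|v-x^*\|^2&=\|z-x^*\|^2-\|z-u\|^2+\|v-u\|^2-2\langle z-v,u-x^*\rangle\\
&\le\|z-x^*\|^2-(1-\kappa^2)\|z-u\|^2.
\end{aligned}$$
By convexity of $\|\cdot\|^2$, it follows that
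$$\Delta_n\ge\sum_{i=1}^ma_i\Big(\rho_{n,i}(2-\rho_{n,i})\,\sigma_{n,i}^2+(1-\kappa_{n,i}^2)\,\|z_{n,i}-u_{n,i}\|^2\Big).\tag{12}$$
For large $n$, the coefficients in (12) are bounded below by a positive constant. This proves (a).

Along a subsequence as in (b), inequality (12) gives $\sigma\to0$ and $z-u\to0$ for every $i$. By (10) and (11), the vectors $h$, $z-w$ and $v-u$ also tend to $0$, and hence so does $y_n-w_n$. Thus $Tw-h\rightharpoonup T\hat x$ and $u\rightharpoonup\hat x$. Since $s$ and $\lambda$ stay away from $0$, the left sides of both inclusions in (8) tend to $0$. Lemma 2.1, applied to each $G_i$ and each $A_i+B_i$, gives $\hat x\in\Omega$.

**Step 2.** *Fix $r>0$ and put $c=\delta r/8$. We show that*
$$d_{n+1}\le\max\{r,\ d_n-c\beta_n\}\quad\text{for all large }n.\tag{13}$$

Suppose instead that $d_{n+1}>r$ and $d_{n+1}>d_n-c\beta_n$ for all $n$ in an infinite set $N$. After removing finitely many indices, we may assume that $\Delta_n\ge0$, $\beta_n<\bar\beta$ and $\|w_n-x_n\|\le c\beta_n$ on $N$, by (a), (i) and (v). Then, for $n\in N$,
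$$\|w_n-x^*\|\le d_n+c\beta_n\le d_{n+1}+2c\beta_n\le\Big(1+\frac{\delta\beta_n}4\Big)d_{n+1}.\tag{14}$$
We have $x_{n+1}-x^*+\beta_nFx^*=(I-\beta_nF)y_n-(I-\beta_nF)x^*$. Take squared norms, drop the term $\beta_n^2\|Fx^*\|^2$ on the left, and apply (4) on the right. This gives
$$\begin{aligned}
d_{n+1}^2+2\beta_n\langle Fx^*,x_{n+1}-x^*\rangle
&\le(1-\delta\beta_n)\big(\|w_n-x^*\|^2-\Delta_n\big)\\
&\le\Big(1-\frac{\delta\beta_n}2\Big)d_{n+1}^2-(1-\delta\beta_n)\Delta_n,
\end{aligned}$$
where the second line uses (14) and the inequality $(1-t)(1+t/4)^2\le1-t/2$ for $t\ge0$. Rearranging and dividing by $\beta_n$, we obtain
$$\frac\delta2\,d_{n+1}^2+\Big(\frac1{\beta_n}-\delta\Big)\Delta_n\le2\langle Fx^*,x^*-x_{n+1}\rangle\qquad(n\in N).\tag{15}$$

Both terms on the left are nonnegative, and the right side is at most $2\|Fx^*\|d_{n+1}$. Hence $d_{n+1}\le4\|Fx^*\|/\delta$ on $N$. The right side is therefore bounded, and since $1/\beta_n\to\infty$, we get $\Delta_n\to0$ along $N$.

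Since $\Delta_n\ge0$, inequality (14) shows that $\{y_n\}_{n\in N}$ is bounded. Pass to a subsequence of $N$ along which $y_n\rightharpoonup\hat x$. Then $\hat x\in\Omega$ by (b). Also $x_{n+1}=y_n-\beta_nFy_n\rightharpoonup\hat x$, because $F$ is Lipschitz and $\beta_n\to0$. As $d_{n+1}>r$, passing to the limit in (15) gives
$$0<\frac\delta2\,r^2\le2\langle Fx^*,x^*-\hat x\rangle.$$
This contradicts $x^*\in VI(\Omega,F)$ and proves (13).

Finally, choose $k$ such that the inequality in (13) holds for all $n\ge k$. By induction,
$$d_{n+1}\le\max\Big\{r,\ d_k-c\sum_{j=k}^n\beta_j\Big\}\qquad(n\ge k).$$
By (i), the right side equals $r$ for large $n$. Since $r>0$ was arbitrary, $d_n\to0$. $\square$

**Remark 3.2.** Step 2 does not depend on how $w_n$ and $y_n$ are computed, or on the form of the nonempty closed convex set $\Omega$. Apart from the assumptions on $F$ and $\beta_n$, it uses only properties (a) and (b), the relation $x_{n+1}=(I-\beta_nF)y_n$, and the condition $\|w_n-x_n\|/\beta_n\to0$.

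## 4. Application

### 4.1. Bilevel programming and related problems

Theorems 4.1–4.3 of [7] follow from Theorem 3.1 by the substitutions made in that paper. These rely on the maximal monotonicity of the subdifferential of a proper, lower semicontinuous convex function [3], and in particular of the normal cone operator $N_C$ of a nonempty closed convex set $C$. In each case we keep the parameter conditions and assume $\Omega\ne\emptyset$.

- **Bilevel programming.** Take $A_i=0$, $B_i=\partial f_i$, $G_i=\partial g_i$ and $F=\nabla\Phi$. Here $f_i$ and $g_i$ are proper, lower semicontinuous and convex, and $\Phi$ is strongly convex with Lipschitz gradient. The limit minimizes $\Phi$ over the points $x$ such that, for every $i$, $x$ minimizes $f_i$ and $T_ix$ minimizes $g_i$.
- **Multiple-set split feasibility.** For nonempty closed convex sets $C_i\subset\mathcal H$ and $Q_i\subset\mathcal K$, take $A_i=0$, $B_i=N_{C_i}$ and $G_i=N_{Q_i}$. Then $\Omega=\bigcap_i\big(C_i\cap T_i^{-1}(Q_i)\big)$.
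- **Bilevel variational inequalities.** Take $\mathcal K=\mathcal H$, $T_i=I$, $G_i=0$ and $B_i=N_{C_i}$. Then $\Omega=\bigcap_iVI(C_i,A_i)$.

### 4.2. Sequences of quasi-nonexpansive mappings

Step 2 also replaces the usual argument in the general setting mentioned in the introduction. A mapping $S:\mathcal H\to\mathcal H$ with a fixed point is *quasi-nonexpansive* if $\|Sx-p\|\le\|x-p\|$ for all $x\in\mathcal H$ and $p\in\operatorname{Fix}(S)$. The set $\operatorname{Fix}(S)$ is then closed and convex [6]. For $w_n=x_n$, the following result is essentially known [1, 4, 15].

**Corollary 4.1.** *Let $S_n:\mathcal H\to\mathcal H$ be quasi-nonexpansive, with $C=\bigcap_n\operatorname{Fix}(S_n)\ne\emptyset$. Assume that every bounded sequence $\{q_n\}$ has the following properties:*

- *(S1) if $\|q_n-p\|-\|S_nq_n-p\|\to0$ for some $p\in C$, then $q_n-S_nq_n\to0$;*
- *(S2) if $q_n-S_nq_n\to0$, then all weak cluster points of $\{q_n\}$ lie in $C$.*

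*Let $F$ and $\beta_n$ be as in Theorem 3.1. If $x_{n+1}=(I-\beta_nF)S_nw_n$ and $\|w_n-x_n\|/\beta_n\to0$, then $\{x_n\}$ converges in norm to the unique point $x^*$ of $VI(C,F)$.*

*Proof.* By Remark 3.2, it suffices to check (a) and (b) with $\Omega=C$ and $y_n=S_nw_n$. Property (a) follows from quasi-nonexpansiveness.

Given a subsequence as in (b), put $q_n=w_n$ on that subsequence and $q_n=x^*$ elsewhere. The sequence $\{q_n\}$ is bounded, since $\|w_n-x^*\|^2=\|y_n-x^*\|^2+\Delta_n$. The difference $\|q_n-x^*\|-\|S_nq_n-x^*\|$ lies in $[0,\sqrt{\Delta_n}]$ on the subsequence and vanishes elsewhere. By (S1), $q_n-S_nq_n\to0$. Hence $\hat x$ is a weak cluster point of $\{q_n\}$, and (S2) gives $\hat x\in C$. $\square$
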